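# Lower Bounds for Greedy Unweighted Column Selection and Spectral Graph Sparsification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unweighted column selection (UCS) algorithm of Anderson, Gu and Melgaard picks $\ell=n+s$ columns of a row-orthonormal $n\times m$ matrix, or $\ell$ edges of a graph. When $s\ll n\ll m$ it guarantees an approximation factor of about $4nm/s^2$, and its authors asked whether this can be improved. We prove that for $m\ge n^5$ and $(\log n)^C\le s\le n^{9/10}$ the guarantee is asymptotically optimal, constant included, among all deterministic algorithms that pick columns irrevocably and see only the column norms and the inner products with columns already picked. This class contains every deterministic greedy selection rule based on eigenvalues. For $s=0$ and $m\ge n^5$ no such algorithm guarantees a factor better than $nm/\mathrm{polylog}\,n$, although the factor $m$ is conjectured to be attainable. These hard inputs are general real matrices. For the rule that minimizes the barrier potential we also construct weighted graphs with parallel edges, for all $n<\ell<m$ with $m\ge 2n$, on which the UCS guarantee is attained up to an absolute constant wherever the barrier is placed.

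## 1. Introduction

An unweighted sparsifier of a graph is a subgraph that keeps the original edge weights and whose Laplacian approximates that of the graph. Finding one is a column selection problem. Let $U=(u_1,\dots,u_m)\in\mathbb R^{n\times m}$ satisfy $UU^T=I$. For a set $F$ of columns put
$$A_F=\sum_{a\in F}u_au_a^T,\qquad \kappa(F)=1/\lambda_{\min}(A_F)\in[1,\infty].$$
If $G$ is a connected graph on $n+1$ vertices, take for $U^T$ an orthonormal basis of the range of its weighted edge-vertex incidence matrix. Then $\kappa(F)$ is the least $\kappa$ for which the subgraph $H$ with edge set $F$ satisfies $L_G/\kappa\preceq L_H\preceq L_G$.

Anderson, Gu and Melgaard [1] adapted the barrier method of Batson, Spielman and Srivastava [3] to this problem. For $n<\ell<m$ and $s=\ell-n$, their UCS algorithm selects $\ell$ columns with $\kappa(F)$ at most
$$\kappa_{\rm UCS}=1+\frac1{s^2}\left(\sqrt{n\left(m+\tfrac{\ell+1}2-n\right)}+\sqrt{\ell\left(m-\tfrac{\ell+1}2\right)}\right)^2. \tag{1.1}$$
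The algorithm holds a potential at a fixed level $T$. They left open whether the same $T$, or another one, gives a better bound.

Xie and Xu [14] later used interlacing families, and Kozyrev and Osinsky [8] refined the barrier argument. All three guarantees equal $(4+o(1))nm/s^2$ when $1\ll s\ll n\ll m$. Lower bounds for the best subset go back to Avron and Boutsidis [2]. The strongest one recorded in [8] is $(m-n+1)/(s+1)$, which is smaller by a factor of order $n/s$. We close this gap, for large $m$, for the following class of algorithms.

**Definition 1.1.** A **pivoting algorithm** picks distinct columns one at a time and never discards one. Each pick is an arbitrary deterministic function of $n,m,\ell$, the earlier picks, all the norms $\|u_a\|$, and all the inner products $u_a^Tu_b$ in which $b$ is an earlier pick.

This is the information available during a column-pivoted QR factorization. Running time is not restricted.

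**Proposition 1.2.** *Suppose a deterministic rule adds one column at a time, using only the eigenvalues of $A_F$ and of the matrices $A_F+u_au_a^T$, for the current and earlier selected sets $F$. Then it is a pivoting algorithm.*

*Proof.* The nonzero eigenvalues of $A_F+u_au_a^T$ are those of the Gram matrix of $F\cup\{a\}$, and all its entries are available. ∎

In particular the selection rules of [1, 8, 14] are covered, with any parameters and any fixed way of choosing among acceptable indices.

The closest earlier result is due to Srivastava and Trevisan [11]. They showed that the bound of [3] is optimal in an online game in which the player receives a new isotropic family in every round. Here there is a single matrix, and a rejected column remains available. An algorithm can therefore use its early picks to prepare columns for later use, and the difficulty is to limit what this achieves. Hard inputs for individual pivoting rules are classical, Kahan's matrix [7] being the best known.

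Section 2 describes an adversary and states the main theorem, which is proved in section 3. Section 4 compares it with the known guarantees. Section 5 gives a hard family of weighted graphs for the barrier rule. Section 6 treats square submatrices, and section 7 concludes.

## 2. The Column Selection Adversary

The adversary works in stages. In each stage it keeps everything the algorithm has seen and redraws the remaining components of the columns. Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, and $n$ is large. We take $C=3\cdot10^5$ and make no attempt to optimize exponents.

Let $m\ge n^5$ and $(\log n)^C\le s\le n^{9/10}$. Put $\alpha=\log(\log n/\log s)$, $h=\lceil50\alpha\rceil$ and $\beta=e^{-\alpha/h}$. Then $0.98\le\beta\le0.984$, $n^{\beta^h}=s$, and $h\le50\log\log n+1$. Define
$$k_1=n-1,\qquad k_i=\lfloor n^{\beta^{i-1}}\rfloor\quad(2\le i\le h),$$
$$q_i=k_i-k_{i+1}-1\quad(i<h),\qquad q_h=k_h+s+h .$$
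For every $i\le h$ we have
$$k_i^{0.97}\le|q_i-k_i|\le k_i^{0.99},\qquad \max(200^h,\log n)\le k_i^{0.001}. \tag{2.1}$$

Form $M=\lceil n^{4.5}\rceil$ *families* of $\nu=4^h\lfloor m/(4^hM)\rfloor$ columns each, and set the leftover columns to zero. Since $4^hM=o(n^5)$, we have $\nu M=(1-o(1))m$. Give each column $a$ of a family $2h$ signs $\epsilon_i(a),\epsilon_i'(a)$, $1\le i\le h$, using every sign vector equally often within the family. The *type* of a column is its family together with its sign vector. Counting the zero columns as one type, there are at most $n^5$ types.

Before stage $i$ there is a *known space* $\mathcal K\subset\mathbb R^n$ of codimension $k_i+1$. Each column has a fixed component $v_a\in\mathcal K$. The length of its other component is also fixed, and depends only on its family $f$. We denote it by $\rho_f$ or $\rho_a$. A column or family is *live* if this length is positive, and *dead* otherwise.

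> **Algorithm: Column Selection Adversary**
>
> **Inputs:** a pivoting algorithm, and $n,m,s$. **Output:** a matrix $U$.
>
> Set $\mathcal K=\{0\}$ and $\rho_f=\sqrt{n/(\nu M)}$. For $i=1,\dots,h$, with $k=k_i$:
>
> 1. Split $\mathcal K^\perp=\mathbb R^k\oplus\mathbb R\phi$ orthogonally, with $\|\phi\|=1$.
> 2. Choose unit vectors $d_1,\dots,d_M\in\mathbb R^k$ such that $\Sigma=\sum_f\nu\rho_f^2d_fd_f^T$ satisfies $I\preceq\Sigma\preceq(1+2/k)I$. Put $y_f=\Sigma^{-1/2}d_f$.
> 3. For each column $a$ of family $f$ set
> $$u_a=v_a+\rho_f\Big(\epsilon_i(a)\,y_f+\epsilon_i'(a)\sqrt{1-\|y_f\|^2}\;\phi\Big).\tag{2.2}$$
> 4. If $i=h$, return this matrix. Otherwise run the algorithm on it until the vectors $y_f$ of the live picks span a space $\mathcal S_i$ of dimension $q_i$. If the algorithm finishes before that, return the matrix.
> 5. Replace $\mathcal K$ by $\mathcal K\oplus\mathcal S_i\oplus\mathbb R\phi$, each $v_a$ by the projection of $u_a$ on the new $\mathcal K$, and each $\rho_f$ by $\rho_f\operatorname{dist}(y_f,\mathcal S_i)$.

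The $q_i$ picks that increase the dimension in step 4 are the *pivots* of stage $i$. They belong to distinct families. The choice in step 2 is specified in section 3.

**Theorem 2.1.** *For every $\delta>0$ there is an $n_0$ with the following property. Let $n\ge n_0$, $m\ge n^5$ and $0\le s\le n^{9/10}$. For every pivoting algorithm that selects $n+s$ columns there is a row-orthonormal $U\in\mathbb R^{n\times m}$ on which its output $F$ satisfies*
$$\kappa(F)\ \ge\ \frac{(4-\delta)\,nm}{\max\{s,(\log n)^C\}^2}.$$

## 3. Correctness and Performance of the Adversary

Section 3.1 shows that the adversary is well defined and that, within one stage, every choice of columns is close to a typical Gaussian matrix. Section 3.2 shows that the linear relations among the columns then grow at the Gaussian rate. Section 3.3 turns large relations into a small eigenvalue, and section 3.4 combines the stages.

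A Gaussian matrix has independent $N(0,1)$ entries. We use three standard facts.

**(F1)** If $\mathcal G$ has Gaussian measure at least $1/2$, then a Gaussian matrix is at Frobenius distance at least $t$ from $\mathcal G$ with probability at most $e^{-t^2/2}$ [9].

**(F2)** Let $X$ be a $p\times k$ Gaussian matrix and $Y$ a fixed matrix with $k$ rows. With probability at least $1-2e^{-t^2/2}$, every unit $x\in\mathbb R^p$ satisfies
$$\big|\,\|x^TXY\|-\|Y\|_F\big|\le(\sqrt p+2+t)\|Y\|.$$
This is the Chevet–Gordon inequality combined with concentration [4, 5].

**(F3)** For $q\ge k$, the singular values of a $q\times k$ Gaussian matrix are distributed as those of a $k\times k$ upper bidiagonal matrix with independent entries $D_{jj}\sim\chi_{q-j+1}$ and $D_{j,j+1}\sim\chi_{k-j}$ [10].

### 3.1. The Existence of a Consistent Input

**Lemma 3.1.** *At the start of each stage, $\sum_f\nu\rho_f^2=k+1$ and $\nu\rho_f^2\le n/M$. The matrix (2.2) is row-orthonormal, and on it the algorithm repeats all its picks from earlier stages.*

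*Proof.* The $\rho_f$ never increase, which gives the inequality. We have $\sum_av_av_a^T=I_{\mathcal K}$ and $\sum_f\nu\rho_f^2=\dim\mathcal K^\perp=k+1$. This holds by definition in stage 1, and later because the previous matrix was row-orthonormal.

The vector $v_a$ depends only on the family of $a$ and its signs from earlier stages. Hence all cross terms cancel in $\sum_au_au_a^T$. The block on $\mathbb R^k$ is $\Sigma^{-1/2}\Sigma\Sigma^{-1/2}=I$, and the coefficient of $\phi\phi^T$ is $(k+1)-k=1$.

Earlier picks are dead, so they lie in $\mathcal K$. Their inner products with all columns are therefore unchanged, and so are all column norms. ∎

Write $z_f=\sqrt k\,y_f$. For a list $I$ of columns from distinct families, let $Z_I$ be the matrix whose rows are the corresponding $z_f$. A *test* is such a list, of length at most $2k$, together with a set $\mathcal G$ of matrices of the same shape as $Z_I$ and of Gaussian measure at least $1/2$. We say that $Z$ is *near* $\mathcal G$ if $\|Z-X\|_F\le k^{0.51}$ for some $X\in\mathcal G$.

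**Lemma 3.2.** *Given at most $n^{10k}$ tests $(I,\mathcal G)$, the directions in step 2 can be chosen so that every $Z_I$ is near its $\mathcal G$.*

*Proof.* Let $d_f=g_f/\|g_f\|$ with independent Gaussian vectors $g_f$. By Lemma 3.1, $\mathbb E\Sigma=(1+1/k)I$ and
$$\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le\sum_f(\nu\rho_f^2)^2\le n^2/M\le n^{-2.5}.$$
So the condition on $\Sigma$ fails with probability at most $n^{-1/2}$. When it holds, $\|z_f-\sqrt k\,d_f\|\le1$.

By (F2), with probability $1-o(1)$ every $\|g_f\|$ is within $3+4\sqrt{\log n}$ of $\sqrt k$. Then $\|z_f-g_f\|\le5\sqrt{\log n}$ for all $f$.

By (F1), the matrix of the $g_f$ in a given test is within $5\sqrt{k\log n}$ of a point of $\mathcal G$, except with probability $n^{-12.5k}$. Take a union bound over the tests. The total distance is at most $13\sqrt{k\log n}\le k^{0.51}$. ∎

Splitting the singular values of $Z-X$ at $k^{0.2}$ shows that a matrix near $\mathcal G$ has the form
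$$Z=\widetilde X+E,\qquad\|\widetilde X-X\|\le k^{0.2},\qquad\operatorname{rank}E\le k^{0.62},\qquad X\in\mathcal G.\tag{3.1}$$

### 3.2. Growth of the Linear Relations

At the start of stage $i$ let $\mathcal S=\mathcal S_1\oplus\dots\oplus\mathcal S_{i-1}$, and let $w_a$ be the projection of column $a$ on $\mathcal S$. The $w_b$ of the earlier pivots form a block triangular basis of $\mathcal S$. For any other column write $w_a=\sum_bc_{ab}w_b$, and define its *relation*
$$r_a=e_a-\sum_bc_{ab}e_b\in\mathbb R^m .$$
For a list $I$ of live columns let $R_I$ have rows $\epsilon_i(a)r_a/\rho_a$. This matrix is determined before the directions of stage $i$ are chosen.

Let $I$ be the pivots of stage $i$, and let $\Pi_Z$ project on $\ker Z_I$. Consider a column $a$ of family $f$ that stays live. Its component in $\mathcal S_i$ is a combination of those of the pivots $b\in I$, with coefficients
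$$\epsilon_i(a)\epsilon_i(b)\,\frac{\rho_a}{\rho_b}\,(z_f^TZ_I^+)_b .$$
Its new relation is $r_a$ minus the same combination of the $r_b$, and its new length is $\rho_a\|\Pi_Zz_f\|/\sqrt k$. So for a list $J$ of such columns from distinct families, the next matrix $R_J$ equals, up to the signs of its rows,
$$R'=\Lambda\,(R_J-Z_JZ_I^+R_I),\qquad\Lambda_{jj}=\frac{\sqrt k}{\|e_j^TZ_J\Pi_Z\|}.\tag{3.2}$$

We need a measure of size that is insensitive to changes of small rank. Let
$$\|R\|_{(\theta)}^2=\sum_j\min\{\sigma_j(R)^2,\theta\}.$$
The singular value decomposition and the inequalities of Mirsky and Weyl [12] give four properties.

- (a) Multiplying $R$ on either side by a contraction does not increase $\|R\|_{(\theta)}$.
- (b) Adding $E$ to $R$ changes $\|R\|_{(\theta)}$ by at most $\|E\|_F$.
- (c) Adding $E$ to $R$ changes $\|R\|_{(\theta)}^2$ by at most $\theta\operatorname{rank}E$.
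- (d) There is a contraction $K$ with $\|RK\|^2\le\theta$ and $\|RK\|_F=\|R\|_{(\theta)}$.

Call a matrix $R$ with $p$ rows *$(N,B)$-spread* if $\|R\|_{(BN)}^2\ge pN$.

**Lemma 3.3.** *Let $k$ be large, $k^{0.97}\le k'\le k^{0.99}$ and $1\le B\le k^{0.001}$. Let $R_I$ be $(N,B)$-spread with $k-k'$ rows, and let $R_J$ have $p\in[k'/2,2k']$ rows. There is a set $\mathcal G$ of Gaussian measure at least $1/2$ with the following property. If $Z=\binom{Z_I}{Z_J}$ is near $\mathcal G$, $Z_I$ has full row rank, and $Z_J\Pi_Z$ has no zero row, then the matrix (3.2) is $(N',200B)$-spread, where*
$$N'=(1-k^{-0.005})\,(k/k')^2N .$$

*Proof.* Scale so that $N=1$. Let $Q$ project on $\ker R_J$. Applying (c) and (d) to $R_IQ$ gives $R_0=R_IQK$ with
$$\|R_0\|^2\le B,\qquad\|R_0\|_F^2\ge k-k'-Bp\ge(1-3k^{-0.009})k .$$
Note that $R'QK=-\Lambda Z_JZ_I^+R_0$.

*The Gaussian case.* For $X=\binom{X_I}{X_J}$ put $Y=X_I^+R_0$, and let $\Pi_X$ project on $\ker X_I$. Let $\mathcal G$ consist of the $X$ such that:

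1. $\sigma_{\min}(X_I)\ge k'/(3\sqrt k)$ and $\|X_J\|\le2\sqrt k$;
2. every row of $X_J\Pi_X$ has length at most $\sqrt{k'}+2\log k$;
3. $\|X_JY\|_F^2\ge(1-k^{-0.008})\,pk/k'$ and $\|X_JY\|^2\le100Bk/k'$.

Conditions 1 and 2 hold with probability $1-o(1)$ by (F2) with $t=\log k$.

For condition 3, diagonalize $R_0R_0^T$. This writes $\|Y\|_F^2$ as a combination of variables $v^T(X_IX_I^T)^{-1}v$, for unit vectors $v$, with nonnegative coefficients summing to $\|R_0\|_F^2$. Each variable has the law $1/\chi^2_{k'+1}$, with mean $1/(k'-1)$ and relative variance $2/(k'-3)$. By the triangle inequality in $L^2$, the combination has no larger relative variance. Given $Y$, the variable $\|X_JY\|_F^2$ has mean $p\|Y\|_F^2$ and relative variance at most $2/p$.

Chebyshev's inequality now gives, with probability $1-o(1)$, the first half of condition 3 and also $\|Y\|_F^2\le2Bk/k'$. Condition 1 gives $\|Y\|\le3\sqrt{Bk}/k'$. So by (F2), with probability $1-o(1)$,
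$$\|X_JY\|\le\|Y\|_F+2\sqrt p\,\|Y\|\le10\sqrt{Bk/k'} .$$
Thus $\mathcal G$ has measure $1-o(1)$.

*Perturbing the product.* Let $Z$ be near $X\in\mathcal G$, and use (3.1). Since $\|X_I^+\|\le3k^{-0.47}$, the matrix $\widetilde X_I$ has full row rank and $\|\widetilde X_I^+\|\le4k^{-0.47}$. Wedin's inequality for matrices of equal rank [12] gives
$$\|\widetilde X_I^+-X_I^+\|\le2\|\widetilde X_I^+\|\,\|X_I^+\|\,\|\widetilde X_I-X_I\|=O(k^{-0.74}).$$
Hence $P=\widetilde X_J\widetilde X_I^+R_0$ satisfies $\|P-X_JY\|=O(\sqrt B\,k^{-0.24})$, and
$$\|P-X_JY\|_F\le\sqrt p\,k^{-0.2}.\tag{3.3}$$
The matrices $Z_IZ_I^T$ and $\widetilde X_I\widetilde X_I^T$ differ by rank at most $2k^{0.62}$, and so do their inverses. Since $Z_JZ_I^+=Z_JZ_I^T(Z_IZ_I^T)^{-1}$, the matrix $Z_JZ_I^+R_0$ differs from $P$ by rank at most $4k^{0.62}$.

*Perturbing the lengths.* The projections $\Pi_Z$ and $\Pi_X$ have equal rank, so
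$$\|\Pi_Z-\Pi_X\|_F=\sqrt2\,\|(I-\Pi_X)\Pi_Z\|_F=\sqrt2\,\|X_I^+(X_I-Z_I)\Pi_Z\|_F=O(k^{0.04}).$$
Therefore $\|Z_J\Pi_Z-X_J\Pi_X\|_F=O(k^{0.54})$, and all but $k^{0.62}$ rows of this difference have length $O(k^{0.23})$. On those rows, condition 2 gives
$$\Lambda_{jj}\ge\gamma:=(1-k^{-0.2})\sqrt{k/k'} .$$

Multiply $R'QK$ on the left by the diagonal contraction that annihilates the exceptional rows and reduces the other $\Lambda_{jj}$ to $\gamma$. The result differs from $-\gamma P$ by rank at most $5k^{0.62}$. Take $\theta=100\gamma^2Bk/k'$, so that $\|\gamma X_JY\|_{(\theta)}=\gamma\|X_JY\|_F$. By (a), (b), (c) and (3.3),
$$\|R'\|_{(\theta)}^2\ge\gamma^2\big(\|X_JY\|_F-\sqrt p\,k^{-0.2}\big)^2-5k^{0.62}\theta\ge pN'.$$
Finally $\theta\le200BN'$, and $\|R'\|_{(\theta)}$ is nondecreasing in $\theta$. ∎

### 3.3. Upper Bound on the Smallest Eigenvalue

**Lemma 3.4.** *Let $k$ be large, $k^{0.97}\le r\le k^{0.99}$, $q=k+r$ and $1\le B\le k^{0.001}$. Let $R$ be $(N,B)$-spread with $q$ rows. Let $Q$ be an orthogonal projection of corank at most $r$ such that $\Gamma=RQR^T$ is positive definite. There is a set $\mathcal G$ of $q\times k$ matrices, of Gaussian measure at least $1/2$, such that every $Z$ near $\mathcal G$ satisfies*
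$$\lambda_{\min}(Z^T\Gamma^{-1}Z)\le(1+o(1))\frac{r^2}{4kN}.$$
*The $o(1)$ depends only on $k$.*

*Proof.* Scale so that $N=1$. By (c) and (d) there is an $R_0$ with $R_0R_0^T\preceq\Gamma$, $\|R_0\|^2\le B$ and $\|R_0\|_F^2\ge q-Br=(1-o(1))q$. Put
$$p=\lceil k^{0.995}\rceil,\qquad\eta=\frac r{2\sqrt k}+k^{0.4}=(1+o(1))\frac r{2\sqrt k}.$$
Let $X'$ consist of the first $q-p$ columns of $X$, and let $\mathcal Y=\ker X'^T$. Let $\mathcal G$ consist of the $X$ such that:

1. $\sigma_{\min}(X)\ge r/(3\sqrt k)$ and $\sigma_{\min}(X')\ge p/(3\sqrt k)$;
2. $\|y^TR_0\|\ge\dfrac{\|R_0\|_F-2\sqrt{pB}}{\sqrt q+2\sqrt p}\,\|y\|$ for all $y\in\mathcal Y$;
3. $X$ has at least $\lfloor k^{0.63}\rfloor$ singular values below $\eta-k^{0.2}$.

The factor in condition 2 is at least $1-o(1)$. The space $\mathcal Y$ is distributed as the row space of a $p\times q$ Gaussian matrix. So conditions 1 and 2 hold with probability $1-o(1)$ by (F2).

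For condition 3 use the bidiagonal matrix $D$ of (F3), and let $L=\lfloor k^{3/4}\rfloor$. With probability $1-o(1)$, for all $j\le L$,
$$D_{jj}=\sqrt q+O(k^{1/4}),\qquad D_{j,j+1}=\sqrt k+O(k^{1/4}).$$
Let $g$ be a combination of the sequences $j\mapsto\sin(\pi tj/L)$ with integers $1\le t\le k^{0.63}$, set to zero for $j\ge L$. These sequences are eigenvectors of the Dirichlet Laplacian of a path, so
$$\sum_j(g_{j+1}-g_j)^2\le(\pi k^{0.63}/L)^2\|g\|^2 .$$
For $x_j=(-1)^jg_j$ we have $|(Dx)_j|=|D_{jj}g_j-D_{j,j+1}g_{j+1}|$. Hence $\|Dx\|\le(\sqrt q-\sqrt k+O(k^{0.38}))\|x\|$. Since $\sqrt q-\sqrt k\le r/(2\sqrt k)$, condition 3 follows from the min-max principle.

Now let $Z=\widetilde X+E$ be as in (3.1). The matrix $\widetilde X$ has full column rank, and $\|\widetilde Xv\|\le\eta\|v\|$ on a space $\mathcal W$ of dimension $\lfloor k^{0.63}\rfloor$. Suppose $v\in\mathcal W$ and $\widetilde X^Ty=v$. Then $\|v\|^2=y^T\widetilde Xv$, so $\|v\|\le\eta\|y\|$. It follows that $\|X'^Ty\|\le\|X^Ty\|\le2\eta\|y\|$, and condition 1 gives
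$$\operatorname{dist}(y,\mathcal Y)\le\frac{6\eta\sqrt k}p\|y\|=O(k^{-0.005})\|y\| .$$
By condition 2 and $\|R_0\|\le k^{0.0005}$, we get $y^T\Gamma y\ge(1-o(1))\|y\|^2$. Thus for all $v\in\mathcal W$,
$$v^T(\widetilde X^T\Gamma^{-1}\widetilde X)^{-1}v=\min\{y^T\Gamma y:\widetilde X^Ty=v\}\ge(1-o(1))\frac{\|v\|^2}{\eta^2}.$$
So $\widetilde X^T\Gamma^{-1}\widetilde X$ has at least $\lfloor k^{0.63}\rfloor$ eigenvalues that are at most $(1+o(1))\eta^2$. The span of their eigenvectors contains a nonzero vector of $\ker E$, on which $Z$ and $\widetilde X$ agree. ∎

### 3.4. The Lower Bound for Pivoting Algorithms

*Proof of Theorem 2.1.* Adding columns cannot increase $\kappa$. If $s<(\log n)^C$, we may therefore append arbitrary picks until $s=\lceil(\log n)^C\rceil$. So assume the setting of section 2. If the algorithm finishes before completing a stage $i<h$, its picks do not span $\mathbb R^n$ and $\kappa=\infty$. Assume this does not happen.

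*The first $h-1$ stages.* Put $N_1=\nu M/n$ and
$$N_{i+1}=(1-k_i^{-0.005})\Big(\frac{k_i}{k_{i+1}+1}\Big)^2N_i .$$
We maintain the following invariant: at the start of stage $i$, the matrix $R_I$ is $(N_i,200^{i-1})$-spread for every list $I$ of $q_i$ live columns from distinct families. It holds for $i=1$, because then $r_a=e_a$.

In a stage $i<h$, consider all lists $I,J$ of $q_i$ and $q_{i+1}$ live columns, all from distinct families. By (2.1), Lemma 3.3 with $k'=k_{i+1}+1$ supplies a test for each pair. Interchanging non-pivot columns of the same type only permutes the coordinates of the relations. So one test for each list of types suffices, and there are at most $n^{10k}$ of these. Choose the directions by Lemma 3.2. Whichever pivots the algorithm takes, (3.2) and Lemma 3.3 give the invariant for stage $i+1$.

The product defining $N_h$ telescopes, and $hs^{-0.005}=o(1)$. Therefore
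$$N_h=(1-o(1))\,nm/k_h^2.\tag{3.4}$$

*The last stage.* Write $k=k_h$, $r=s+h$ and $q=q_h=k+r$. There are $n-k-h$ earlier pivots, so the output consists of these and a set $F'$ of $q$ other columns. If $F'$ meets fewer than $k$ live families, then $\kappa=\infty$. To each other possible $F'$ we attach a test as follows.

Take one representative in $F'$ from each live family that it meets. At most $r$ columns of $F'$ are not representatives. Extend the representatives to a list $I$ of $q$ live columns from distinct families. This is possible because Lemma 3.1 gives at least $kM/n$ live families.

Each non-representative $b\in F'$ imposes one homogeneous equation on $\xi\in\mathbb R^m$. If $b$ is dead, the equation is $r_b^T\xi=0$. If $b$ is live with representative $a$, it is
$$\epsilon_h(b)\,r_b^T\xi=\epsilon_h(a)\,r_a^T\xi .$$
Let $Q$ project on the solution space. The relations of distinct non-pivot columns are linearly independent, so $\Gamma=R_IQR_I^T$ is positive definite. Lemma 3.4 supplies the test. Again at most $n^{10k}$ tests suffice, and we choose the directions by Lemma 3.2.

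Now let $F'$ come from the actual output $F$. Given $x_1\in\mathbb R^k$, put
$$\xi=QR_I^T\Gamma^{-1}Z_Ix_1/\sqrt k .$$
Choose $x_0\in\mathcal S$ with $w_b^Tx_0=\xi_b$ for all pivots $b$, and let $x=x_0+x_1$. This vector is orthogonal to the direction $\phi$ of every stage. Hence $u_b^Tx=\xi_b$ for pivots. For a non-pivot column $a$ of family $f$,
$$u_a^Tx=\xi_a-r_a^T\xi+\epsilon_h(a)\rho_a\,z_f^Tx_1/\sqrt k ,$$
where the last term is absent for dead columns. For $a\in F'$ the right side equals $\xi_a$, because $R_I\xi=Z_Ix_1/\sqrt k$ and $Q\xi=\xi$. Thus
$$x^TA_Fx\le\|\xi\|^2=\frac1k\,x_1^TZ_I^T\Gamma^{-1}Z_Ix_1,\qquad\|x\|\ge\|x_1\| .$$
Minimize over unit $x_1$. Lemma 3.4, (3.4) and $r=(1+o(1))s$ give
$$\lambda_{\min}(A_F)\le(1+o(1))\frac{r^2}{4k^2N_h}=(1+o(1))\frac{s^2}{4nm}.$$
All error terms tend to zero as $n\to\infty$, uniformly in $m$, $s$ and the algorithm. ∎

## 4. Comparison with the Known Guarantees

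When $s=o(n)$ and $n=o(m)$, equation (1.1) gives $\kappa_{\rm UCS}=(4+o(1))nm/s^2$. UCS is a pivoting algorithm, so Theorem 2.1 determines the best guarantee in the class.

**Corollary 4.1.** *For $m\ge n^5$ and $(\log n)^C\le s\le n^{9/10}$, the smallest worst-case value of $\kappa$ over all pivoting algorithms is $(1+o(1))\kappa_{\rm UCS}$ as $n\to\infty$.*

In this range, and for general matrices, the question of [1] therefore has a negative answer to leading order. Changing $T$, varying it from step to step, or using another function of the eigenvalues can improve only lower-order terms. This explains why the bounds of [8] and [14],
$$\frac m{(\sqrt\ell-\sqrt{n-1})^2}\qquad\text{and}\qquad\frac{m^2}{\big(\sqrt{(\ell+1)(m-n)}-\sqrt{n(m-\ell-1)}\big)^2},$$
have the same leading term as (1.1).

## 5. A Graph Example: Weighted Cycles

The matrices of section 2 need not come from graphs. We now show that graphs already attain the order of (1.1) for the barrier rule.

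Call a run *barrier-greedy* if each step takes an arbitrary number $\widehat\lambda<\lambda_{\min}(A_F)$ and adds an unselected edge $a$ that minimizes $\operatorname{tr}(A_F+u_au_a^T-\widehat\lambda I)^{-1}$. The algorithm of [8] has this form. So does UCS, for any $T$, when it takes the best of the edges that pass its test. If UCS instead takes the first edge that passes, listing the edges in the order of the greedy run produces the same output.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For all $n<\ell<m$ with $m\ge2n$, there is a connected weighted graph with $n+1$ vertices and $m$ edges, parallel edges allowed, on which every barrier-greedy run of $\ell$ steps has*
$$\kappa(F)\ge c\,\frac{\ell m}{s^2}\ge\frac c7\,\kappa_{\rm UCS}.$$
*If $s\le n/10^4$, the same graph has a spanning tree with $\kappa\le18(m/n)\sqrt{n/s}$.*

The graph is built from cycles in which the lightest links are the most attractive. Fix integers $q\ge1225$ and $\mu\ge2$, and put $b=35\sqrt q\le q$. For $1\le j\le2q$ let
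$$t_j=\min(j,q),\qquad\pi_j=\frac1{\zeta\,(t_j+b)^3},\qquad\mu_j=\frac\mu2\Big(1+\frac{t_j}q\Big),$$
where $\zeta$ is chosen so that $\sum_j\pi_j=1$. Take a cycle of $2q$ *bundles*. Bundle $j$ consists of $\mu$ parallel edges of total weight $1/\pi_j$. Its *main edge* carries the fraction $1/\mu_j$ of this weight, and its other edges share the rest equally. The main edge is a heaviest edge of the bundle, strictly so if $j<q$.

Write $\bar\pi_j=\sum_{i\ge j}\pi_i$. For $j\le q$ we have
$$\bar\pi_j\ge\frac1{7\zeta(j+b)^2}\ge6\pi_j,\qquad\frac1{8b^2}\le\zeta\le\frac1{b^2}.\tag{5.1}$$
The first bound comes from the terms with $j\le i\le j+(j+b)/2$. Its case $j=1$ gives the lower bound on $\zeta$. The upper bound follows from $\zeta\le1/(2b^2)+q/(q+b)^3$.

**Lemma 5.2.** *Let $j<q$, and suppose the selected edges are the main edges of bundles $1,\dots,j-1$. For every $\widehat\lambda<0$, the main edge of bundle $j$ gives a strictly smaller potential than every other edge of bundles $j,\dots,2q$.*

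*Proof.* Within a bundle, a heavier edge gives a smaller potential. So it suffices to compare main edges.

The differences of a vertex function across the bundles, divided by $\sqrt{\pi_i}$, range over the hyperplane orthogonal to $(\sqrt{\pi_i})_i$. Hence the Gram matrix of the columns of the main edges has entries
$$(\delta_{ii'}-\sqrt{\pi_i\pi_{i'}})/\sqrt{\mu_i\mu_{i'}} .$$
Put $\eta=-\widehat\lambda$, $x_i=1/(1+\eta\mu_i)$ and $y_i=1-x_i$. For a set $S$ of main edges,
$$\det(A_S+\eta I)=\eta^{2q-1-|S|}\prod_{i\in S}(\eta+\mu_i^{-1})\Big(1-\sum_{i\in S}\pi_ix_i\Big).$$
The potential is the logarithmic derivative of this determinant in $\eta$. Let
$$\Delta=1-\sum_{i<j}\pi_ix_i,\qquad\Theta=\sum_{i<j}\pi_ix_iy_i .$$
After the main edge of bundle $i\ge j$ is added, $\eta$ times the potential equals a term independent of $i$ plus
$$\psi_i=y_i+\frac{\Theta+\pi_ix_iy_i}{\Delta-\pi_ix_i}=\frac{\Theta+\Delta y_i}{\Delta-\pi_ix_i}.$$
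For $i>j$, the difference $\psi_i-\psi_j$ has the sign of
$$(x_j-x_i)\big[\Delta(\Delta-\pi_jx_j)-\pi_i(\Theta+\Delta y_j)\big]-(\Theta+\Delta y_j)(\pi_j-\pi_i)x_j.\tag{5.2}$$

We have $\max(\bar\pi_j,\Theta)\le\Delta\le1$. By (5.1), the bracket is at least $\Delta^2-3\pi_j\Delta\ge\bar\pi_j^2/2$. Also
$$x_j-x_i=\frac{\eta\mu x_ix_j(t_i-t_j)}{2q},\qquad\Theta+\Delta y_j\le2y_i\le2\eta\mu x_i,\qquad\pi_j-\pi_i\le\frac{3(t_i-t_j)}{\zeta(j+b)^4}.$$
So (5.2) is at least
$$\frac{\eta\mu x_ix_j(t_i-t_j)}{\zeta^2(j+b)^4}\Big(\frac1{196q}-6\zeta\Big).$$
This is positive, because $t_i>t_j$ and $\zeta\le1/(1225q)$. ∎

**Lemma 5.3.** *A spanning tree of the cycle that omits a bundle $o\ge q$ has $\kappa\ge\mu q^2/20000$. The tree of main edges that omits bundle 1 has $\kappa\le36\mu\sqrt q$.*

*Proof.* For the first claim, take the vertex function with difference $\pi_j$ across each bundle $j\ne o$. Its energy in the graph is at least $(1-\pi_o)^2/\pi_o$, and its energy in the tree is at most $2(1-\pi_o)/\mu$. By (5.1), $\pi_o\le9800/q^2$, and the claim follows.

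For the second claim, let a function have differences $g_j$, and put $\mathcal E=\sum_{j>1}g_j^2/\pi_j$. Cauchy–Schwarz gives $g_1^2\le(1-\pi_1)\mathcal E$. So its energy in the graph is at most $\mathcal E/\pi_1$, while its energy in the tree is at least $\mathcal E/\mu$. Finally $1/\pi_1\le(1+b)^3/b^2\le36\sqrt q$. ∎

*Proof of Theorem 5.1.* Equation (1.1) gives $\kappa_{\rm UCS}\le1+(\sqrt2+1)^2\ell m/s^2\le7\ell m/s^2$.

Suppose first that $s>n/10^4$. Take a star with $n$ leaves and distribute $m$ unit edges among them as evenly as possible. Some leaf receives at most $\ell/n$ selected edges, so $\kappa\ge m/(2\ell)$. This suffices because $\ell\le10001s$.

Otherwise put $q=\lfloor n/(4s+4)\rfloor\ge\max\{1225,n/(9s)\}$ and $\mu=\lfloor m/n\rfloor$. Join $s+1$ copies of the cycle at one vertex. They use at most $n/2$ further vertices and at most $m/2$ edges. Attach the remaining vertices as leaves of the common vertex, and distribute the remaining edges evenly among the leaves, with unit weights. The columns of different blocks are orthogonal, so the potential is a sum over blocks.

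If the output is disconnected, then $\kappa=\infty$. Otherwise it has only $s$ edges beyond a spanning tree, so in some cycle it is exactly a spanning tree. No bundle of that cycle is used twice. Whenever an edge of that cycle is picked, the current matrix $A_F$ is singular, so $\widehat\lambda<0$. By Lemma 5.2 and induction, the first $q-1$ picks in that cycle come from bundles $1,\dots,q-1$. Lemma 5.3 then gives
$$\kappa(F)\ge\frac{\mu q^2}{20000}\ge\frac{nm}{162\cdot20000\,s^2},$$
and $\ell\le2n$.

For the good tree, omit bundle 1 in every cycle, use main edges elsewhere in the cycles, and take one edge to each leaf. Its factor is at most $\max\{36\mu\sqrt q,\,3m/n\}\le18(m/n)\sqrt{n/s}$. ∎

For example, with $m=2n$ and $\ell=n+1$, every barrier-greedy run on this graph has $\kappa=\Omega(n^2)$, while a spanning tree has $\kappa=O(\sqrt n)$.

## 6. Relationship to the Goreinov–Tyrtyshnikov–Zamarashkin Conjecture

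Goreinov, Tyrtyshnikov and Zamarashkin [6] showed that an $n\times n$ submatrix of maximum volume has $\kappa\le n(m-n)+1$. They conjectured that every real row-orthonormal matrix has an $n\times n$ submatrix with $\kappa\le m$. The conjecture is open in general [13], and recent pivoting guarantees [15] are still of order $n(m-n)$. Theorem 2.1 and (1.1) give the following.

**Corollary 6.1.** *Let $n\to\infty$ and $m\ge n^5$. Every pivoting algorithm that selects $n$ columns has an input on which $\kappa\ge nm/(\log n)^{2C}$. The least number of extra columns with which a pivoting algorithm can guarantee $\kappa\le m$ is $(2+o(1))\sqrt n$, and UCS attains this asymptotically.*

So the conjecture cannot be proved by analyzing a pivoting algorithm in the sense of Definition 1.1. The same holds for a bound $O(mn^{1-\varepsilon})$ valid for all $m$. These statements concern algorithms, and give no lower bound for the best submatrix.

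## 7. Conclusion

For $m\ge n^5$ and $(\log n)^C\le\ell-n\le n^{9/10}$, no pivoting algorithm improves the leading term of the UCS bound. For every $m\ge2n$, the barrier rule attains that bound up to a constant on weighted graphs with parallel edges.

Theorem 2.1 does not cover algorithms that remove or exchange columns. It also does not cover randomized algorithms, because the input depends on the picks. We do not know whether it extends to $m=O(n)$, or whether a pivoting algorithm can do polynomially better when the input is promised to be a graph.
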